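# A short proof of the convergence order of inexact Levenberg-Marquardt methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Tang obtained the local convergence order of a family of inexact Levenberg-Marquardt (LM) methods under a Hölderian error bound of order $\gamma$ and Hölder continuity of order $\upsilon$ of the Jacobian. We give a short, self-contained proof of their theorem. Their hypotheses imply $\gamma(1+\upsilon)>1$, and we show that this inequality makes $\|F(x)\|$, $\|J(x)^TF(x)\|$ and the distance to the solution set locally comparable. The order then follows from one identity. As in their theorem, the iterates are assumed to stay near a solution and to approach the solution set. Our order does not depend on $\gamma$, and under their hypotheses it is at least $1/\gamma$ times theirs.

**Keywords:** nonlinear equations; inexact Levenberg-Marquardt method; convergence order; Hölderian local error bound

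**Mathematics Subject Classification:** 65K05, 65H10

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and suppose that the equation

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. Write $F_k=F(x_k)$ and $J_k=J(x_k)$. An inexact Levenberg-Marquardt (LM) method for (1.1) is an iteration

$$x_{k+1}=x_k+d_k,\qquad (J_k^TJ_k+\mu_kI)d_k=-J_k^TF_k+p_k, \tag{1.2}$$

where $\mu_k>0$ is the LM parameter and $p_k$ is the residual left by the linear solver.

For the exact method ($p_k=0$), quadratic convergence under a local error bound is due to Yamashita and Fukushima [9] and Fan and Yuan [4]. Dan, Yamashita and Fukushima [3] allowed inexact steps, and Wang and Fan [8] treated such steps under a Hölderian error bound of order $\gamma$ with a Jacobian that is Hölder continuous of order $\upsilon$. In the latter setting, Zhao and Tang [10] considered

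$$\mu_k=\sigma\|F_k\|^\alpha+(1-\sigma)\|J_k^TF_k\|^\alpha,\qquad \|p_k\|\le\tau\|F_k\|^{\alpha+\theta}+(1-\tau)\|J_k^TF_k\|^{\alpha+\theta}, \tag{1.3}$$

with $\sigma,\tau\in[0,1]$ and $\alpha,\theta>0$. (They take equality in the condition on $p_k$.) Their main theorem [10, Theorem 2.1] concerns iterates that stay near a solution and approach $X^*$. It states that if

$$\upsilon>\frac2\gamma-2,\qquad 0<\alpha<\frac{2\gamma(1+\upsilon)}{2-\gamma},\qquad \theta>\frac{(2-2\gamma)\alpha}{\gamma}, \tag{1.4}$$

then $\operatorname{dist}(x_{k+1},X^*)=O(\operatorname{dist}(x_k,X^*)^h)$, where

$$\begin{aligned}h=\gamma\min\Big\{&1+\alpha,\ 1+\upsilon,\ \alpha+\theta,\ \tfrac{(2\gamma-2)\alpha}{\gamma}+\theta+\upsilon,\\ &(1+\upsilon)\Big(1+\upsilon-\tfrac{(2-\gamma)\alpha}{2\gamma}\Big),\ (1+\upsilon)\Big(\tfrac{(2\gamma-2)\alpha}{\gamma}+\theta\Big)\Big\}.\end{aligned} \tag{1.5}$$

The proof in [10] expands the linearized residual in a block singular value decomposition of $J_k$. It uses matrix perturbation theory and projection estimates quoted from [8]. It also uses, without deriving it, a uniform lower bound for the nonzero singular values of $J$ at solutions [10, (2.24)].

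Ahookhosh, Aragón Artacho, Fleming and Vuong [1] avoid block decompositions for the exact method. So do Symoens, Rahimi and Ahookhosh [7], under a different rule for $p_k$. However, the orders in [1, Propositions 3 and 4] and [7, Proposition 1] are at most $\gamma(1+\alpha/2)$ or $\gamma(1+\alpha)/(2-\gamma)$. For $\gamma<1$ they fall short of the term $\gamma(1+\alpha)$ in (1.5).

In this paper we remove $\gamma$ before looking at the iteration. When $\gamma(1+\upsilon)>1$, two short lemmas show that $\|J(x)^TF(x)\|$ provides a local error bound of order one. The theorem of [10] then follows by estimating $J_{k+1}^TF_{k+1}$ directly from (1.2). No block decomposition, perturbation theorem or quoted lemma is needed.

Several ingredients have precedents.

- The use of $\|J^TF\|$ as an error measure for the LM method goes back at least to Fischer [5].
- The step estimate (2.7) follows [7, Lemmas 1 and 2], and the identity (2.8) with $p_k=0$ appears in the proof of [1, Proposition 4].
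- For an *isolated* solution, [1, Proposition 1] shows that $\gamma(1+\upsilon)>1$ forces a nonsingular Jacobian. We reuse its estimate along the kernel in Lemma 2.2.
- For $\gamma=1$, Behling and Iusem [2] proved that the rank of $J$ is locally constant on $X^*$, which is closely related to Lemma 2.1.
- Rebjock and Boumal [6, Remark 2.21 and Appendix B] proved a similar self-improvement of Łojasiewicz exponents for cost functions smoother than $\|F\|^2$ is here.

What we add is the elementary argument of Lemmas 2.1 and 2.2, which covers $\gamma<1$ and nonisolated solutions, and its use for (1.2).

Section 2 contains all the proofs, and Section 3 gives the conclusions.

## 2. Convergence order of the inexact LM iteration

Norms are Euclidean, and $N(x^*,r)$ is the closed ball with center $x^*$ and radius $r$. We put $D(x)=\operatorname{dist}(x,X^*)$ and let $\bar x$ be a point of $X^*$ nearest to $x$. We write $a\lesssim b$ if $a\le Cb$ with a constant $C$ that does not depend on the point $x$ or the index $k$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

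**Assumption 2.1.** There are $x^*\in X^*$, exponents $\gamma,\upsilon\in(0,1]$ and constants $\kappa,L,r>0$ such that, for all $x,y\in N(x^*,r)$,

$$\kappa D(x)\le\|F(x)\|^\gamma, \tag{2.1}$$

$$\|J(x)-J(y)\|\le L\|x-y\|^\upsilon. \tag{2.2}$$

Integrating (2.2) along a segment gives

$$\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|^{1+\upsilon},\qquad x,y\in N(x^*,r). \tag{2.3}$$

Let $M$ be the maximum of $\|J\|$ on $N(x^*,r)$, so that $F$ is $M$-Lipschitz on this ball. If $x\in N(x^*,r/2)$, then $\bar x\in N(x^*,r)$, and therefore

$$\|J(x)^TF(x)\|\le M\|F(x)\|\le M^2D(x). \tag{2.4}$$

The two lemmas below reverse (2.4). The idea of the first is that a short move along a singular vector with a nonzero singular value leads away from $X^*$. By the error bound, $F$ must then grow, so the singular value cannot be small.

**Lemma 2.1.** *Let Assumption 2.1 hold with $\gamma(1+\upsilon)>1$. There is $\omega_0>0$ such that, for every $z\in X^*\cap N(x^*,3r/4)$, all nonzero singular values of $J(z)$ are at least $\omega_0$.*

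*Proof.* Let $A=J(z)$, and let $Av=\omega u$ and $A^Tu=\omega v$ with $\omega>0$ and unit vectors $u,v$. Define $t>0$ by $\omega=8Lt^\upsilon$. We need a positive lower bound for $t$, so we may assume $t\le r/8$.

Put $y=z+tv$. Then $\|\bar y-z\|\le2t$, so $y,\bar y\in N(x^*,r)$. Since $F(z)=F(\bar y)=0$, (2.3) gives

$$\omega\,(t-D(y))\le\omega\,v^T(\bar y-z)=u^TA(\bar y-z)\le L(2t)^{1+\upsilon}\le\omega t/2 .$$

Thus $D(y)\ge t/2$. By (2.3) again, $\|F(y)\|\le\omega t+Lt^{1+\upsilon}=9Lt^{1+\upsilon}$. Now (2.1) yields

$$\kappa t/2\le(9L)^\gamma\,t^{\gamma(1+\upsilon)}.$$

As $\gamma(1+\upsilon)>1$, this bounds $t$ below independently of $z$. □

**Lemma 2.2.** *Let Assumption 2.1 hold with $\gamma(1+\upsilon)>1$. There is $\varepsilon>0$ such that, for all $x\in N(x^*,r/2)$ with $D(x)\le\varepsilon$,*

$$D(x)\asymp\|F(x)\|\asymp\|J(x)^TF(x)\|.$$

*Proof.* By (2.4), it suffices to prove $D(x)\lesssim\|J(x)^TF(x)\|$. Suppose that $e=D(x)\le r/4$, and put $A=J(\bar x)$. Split $s=x-\bar x$ as $s_0+s_1$, with $s_0\in\ker A$ and $s_1\perp\ker A$. Then $\bar x\in N(x^*,3r/4)$ and $\bar x+s_0\in N(x^*,r)$.

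By (2.3) we have $\|F(\bar x+s_0)\|\le Le^{1+\upsilon}$, so (2.1) gives $D(\bar x+s_0)\lesssim e^{\gamma(1+\upsilon)}$. By Lemma 2.1 and (2.2)–(2.4),

$$\omega_0^2\|s_1\|\le\|A^TAs\|\le\|A^TF(x)\|+MLe^{1+\upsilon}\le\|J(x)^TF(x)\|+2MLe^{1+\upsilon}.$$

Hence

$$e\le\|s_1\|+D(\bar x+s_0)\lesssim\|J(x)^TF(x)\|+e^{1+\upsilon}+e^{\gamma(1+\upsilon)}.$$

Both exponents exceed $1$, so for small $e$ the last two terms can be absorbed into the left side. □

We now turn to the iteration and write $e_k=D(x_k)$. The method stops when it reaches a solution, so we take $e_k>0$ for all $k$. The hypothesis on $\{x_k\}$ in the next theorem is the standing hypothesis of [10, Section 2].

**Theorem 2.1.** *Let Assumption 2.1 hold with $\gamma(1+\upsilon)>1$, and let $0<\alpha<2(1+\upsilon)$ and $\theta>0$. Suppose that $\{x_k\}$ satisfies (1.2) and (1.3), lies in $N(x^*,r/2)$, and has $e_k\to0$. Put*

$$\delta=\min\Big\{1,\ \theta,\ 1+\upsilon-\frac\alpha2\Big\},\qquad q=\min\{\alpha+\delta,\ (1+\upsilon)\delta\}. \tag{2.5}$$

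*Then $\|d_k\|\lesssim e_k^\delta$ and $e_{k+1}\lesssim e_k^q$ for all large $k$.*

*Proof.* For large $k$ we have $e_k\le1$, and Lemma 2.2 applies at $x_k$ and $x_{k+1}$. By (1.3),

$$\mu_k\asymp e_k^\alpha,\qquad\|p_k\|\lesssim e_k^{\alpha+\theta}. \tag{2.6}$$

Let $H=J_k^TJ_k+\mu_kI$. The matrices $H^{-1}J_k^TJ_k$, $H^{-1}J_k^T$ and $H^{-1}$ have norms at most $1$, $1/(2\sqrt{\mu_k})$ and $1/\mu_k$. Indeed, these numbers bound $\lambda^2/(\lambda^2+\mu_k)$, $\lambda/(\lambda^2+\mu_k)$ and $1/(\lambda^2+\mu_k)$ for all $\lambda\ge0$. By (2.3), $F_k=J_k(x_k-\bar x_k)+T$ with $\|T\|\le Le_k^{1+\upsilon}$. Inserting this into $d_k=H^{-1}(p_k-J_k^TF_k)$ and using (2.6), we get

$$\|d_k\|\le e_k+\frac{Le_k^{1+\upsilon}}{2\sqrt{\mu_k}}+\frac{\|p_k\|}{\mu_k}\lesssim e_k^\delta. \tag{2.7}$$

In particular, $\|F_{k+1}\|\le Me_k+M\|d_k\|\lesssim e_k^\delta$.

The linear system in (1.2) says that $J_k^T(F_k+J_kd_k)=p_k-\mu_kd_k$. Therefore

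$$J_{k+1}^TF_{k+1}=(J_{k+1}-J_k)^TF_{k+1}+J_k^T(F_{k+1}-F_k-J_kd_k)+p_k-\mu_kd_k. \tag{2.8}$$

The first two terms on the right are $O(e_k^{(1+\upsilon)\delta})$ by (2.2), (2.3) and (2.7). The last two are $O(e_k^{\alpha+\delta})$ by (2.6), (2.7) and $\theta\ge\delta$. Lemma 2.2 now gives $e_{k+1}\lesssim\|J_{k+1}^TF_{k+1}\|\lesssim e_k^q$. □

The theorem of Zhao and Tang follows by comparing exponents.

**Corollary 2.1** ([10, Theorem 2.1])**.** *Let Assumption 2.1 and (1.4) hold. Suppose that $\{x_k\}$ satisfies (1.2) and (1.3), lies in $N(x^*,r/2)$, and has $e_k\to0$. Then $e_{k+1}=O(e_k^h)$, with $h$ given by (1.5). In fact, $e_{k+1}=O(e_k^{h/\gamma})$.*

*Proof.* From (1.4) we get $\gamma(1+\upsilon)>2-\gamma\ge1$, $\alpha<2(1+\upsilon)$, $\theta>0$ and $h>0$. So Theorem 2.1 applies. Written out, (2.5) reads

$$q=\min\Big\{1+\alpha,\ \alpha+\theta,\ 1+\upsilon+\frac\alpha2,\ 1+\upsilon,\ (1+\upsilon)\theta,\ (1+\upsilon)\Big(1+\upsilon-\frac\alpha2\Big)\Big\}.$$

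Since $(2-\gamma)/\gamma\ge1$ and $2\gamma-2\le0$, each entry here is at least as large as some entry of the minimum in (1.5). Thus $q\ge h/\gamma\ge h$. □

For example, $\gamma=3/4$, $\upsilon=\alpha=1$ and $\theta=2$ give $h=3/2$ and $q=2$.

The usual summation argument gives convergence to a single solution. For $\gamma=\upsilon=1$, the last assertion below is [10, Theorem 2.2].

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, if $q>1$, then $\{x_k\}$ converges to some $\hat x\in X^*$. If $\alpha\le2\upsilon$ and $\theta\ge1$, then $q=1+\min\{\alpha,\upsilon\}$ and $\|x_{k+1}-\hat x\|=O(\|x_k-\hat x\|^q)$.*

*Proof.* If $q>1$, then $e_{k+1}\le e_k/2$ for large $k$. Hence $\sum_{j>k}\|d_j\|\lesssim e_{k+1}^\delta$, and $\{x_k\}$ has a limit $\hat x$ in the closed set $X^*$. If $\alpha\le2\upsilon$ and $\theta\ge1$, then $\delta=1$, which gives the stated value of $q$ and

$$\|x_{k+1}-\hat x\|\lesssim e_{k+1}\lesssim e_k^q\le\|x_k-\hat x\|^q. \qquad\square$$

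**Remark 2.1.** Lemma 2.2 can fail when $\gamma(1+\upsilon)=1$. The function $F(x)=|x|^{1+\upsilon}$ on $\mathbb R$ satisfies Assumption 2.1 at $x^*=0$ with $\gamma=1/(1+\upsilon)$, but $|F(x)|/D(x)\to0$ as $x\to0$ (compare [1, Example 2]).

## 3. Conclusions

If the Jacobian is Hölder continuous of order $\upsilon$, a local error bound of order $\gamma>1/(1+\upsilon)$ is locally a bound of order one, for both $\|F\|$ and $\|J^TF\|$. This reduces the main theorem of [10] to the step estimate (2.7) and the identity (2.8). Under the same hypothesis on the iterates, it also enlarges the admissible range of the parameters and improves the order when $\gamma<1$. The globalization by line search in [10, Section 3] is a separate result and is not treated here.
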